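# Clustering in Schatten Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means problem asks for the matrix with $k$ distinct rows that is closest to a data matrix in Frobenius norm. In the other Schatten $p$-norms, known algorithms lose a factor $k^{|1/2-1/p|}$. We determine when a loss growing with $k$ is necessary. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a constant-factor approximation exists if and only if $2\le p<\infty$, and the best constant has order $\sqrt{p/\log p}$. For every $p<2$ the problem is Label Cover hard. We also compute, without knowing the norm, a short list of clusterings containing an $O(\sqrt{\log k/\log\log k})$-approximation for every unitarily invariant norm whose square is a norm of the within-cluster scatter matrix. This factor is optimal as well. The algorithms view a clustering as a coupling of the data with itself and control the whole second moment matrix of its displacements, as in subspace robust optimal transport.

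## 1. Introduction

Clustering $n$ points into $k$ groups amounts to approximating the data matrix by a matrix with at most $k$ distinct rows. In Frobenius norm this is $k$-means, which has constant-factor approximations (Kanungo et al., 2004). That norm measures the total within-cluster variance and ignores how it is spread over directions. Guarantees for mixture models and planted partitions depend instead on the spectral norm of the residual (Kannan & Vempala, 2009; Kumar & Kannan, 2010; Awasthi & Sheffet, 2012). Schatten $p$-norms with $p>2$ interpolate between these criteria, while those with $p<2$ favor residuals confined to few directions.

The available method is to project on $k$ principal components and run $k$-means, which loses a factor $O(k^{|1/2-1/p|})$. Sinop (2016) records the resulting factor $O(k)$ for the squared spectral norm as the best known. For matrices with $k$ orthonormal columns and optimal squared error $\delta\le1$, he reaches squared error $O(\sqrt\delta)$. We know of no better ratio on general inputs for any $p\ne2$, and we ask in which norms the loss can be removed.

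**Relaxations and rounding.** Paty & Cuturi (2019) observed that a quadratic transport cost is the trace of the second moment matrix of displacements. Replacing the trace by a sum of top eigenvalues keeps the problem convex in the coupling and turns it into a game against a Mahalanobis metric. We apply this idea to the matrices that encode partitions in the relaxation of Peng & Wei (2007). Convexity survives exactly for $p\ge2$, and the game lets us round one metric at a time.

We also use filtering (Charikar et al., 2002), barrier potentials (Batson et al., 2012), constraints generated during rounding (An et al., 2017), and the enumeration of top-$r$ sums of Chakrabarty & Swamy (2019), who treat norms of the vector of distances. Our lower bounds for $p>2$ build on the set system of Bhattacharya et al. (2014). Chlamtáč et al. (2022) found a similar change of regime in fair clustering, where the cost is a vector indexed by given groups.

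**Contributions.** Let $L(x)=x/\log(1+x)$. The table gives approximation ratios up to constants. The norms are defined in §2 and the complexity assumptions are stated in §3.

| Norm of the residual | Previous ratio | Our ratio | Our lower bound |
|---|---|---|---|
| Schatten, $1\le p<2$ | $k^{1/p-1/2}$ | unchanged | $2^{(\log k)^{1-\delta}}$ |
| Schatten, $2<p<\infty$ | $k^{1/2-1/p}$ | $\sqrt{L(p)}$ | matching |
| $\ell_2$ norm of the top $r$ singular values | $\sqrt{k/r}$ | $\sqrt{L(\log(ek/r))}$ | matching for fixed $k/r$ |
| Arbitrary Q-norm | $\sqrt k$ | $\sqrt{L(\log ek)}$ | matching in the worst case |

**Paper structure.** Section 2 fixes notation and §3 states the results. Section 4 develops the matrix inequalities used by the algorithm of §5. Lower bounds are in §6. Proofs omitted from the text are in the appendix.

## 2. Background on Clustering and Couplings

Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$. We write $v^{\otimes2}=vv^T$, $X_i(U)=\sum_{j\in U}X_{ij}$ and $y(U)=\sum_{j\in U}y_j$. The letters $C,C'$ denote absolute constants that may change between occurrences. Running times count real arithmetic operations, eigendecompositions and solutions of convex programs of polynomial size.

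The Schatten norm $\|E\|_p$ is the $\ell_p$ norm of the singular values of $E$. For $M\succeq0$, $\|M\|_{(r)}$ is the sum of the $r$ largest eigenvalues. A *Q-norm* has the form $\Psi(E^TE)^{1/2}$ with $\Psi$ a unitarily invariant norm. Examples are $\|E\|_p$ for $p\ge2$ and $\|E^TE\|_{(r)}^{1/2}$. We use standard facts on these norms from Bhatia (1997).

**Clustering as self-transport.** A *$k$-partition* is a partition of $[n]$ into at most $k$ clusters. For a partition $\mathcal P$ with centroids $\mu_T$, put
$$X_{\mathcal P}=\sum_{T\in\mathcal P}\frac{\mathbf 1_T\mathbf 1_T^T}{|T|},\qquad W_{\mathcal P}=\sum_{T\in\mathcal P}\sum_{i\in T}(a_i-\mu_T)^{\otimes2}.$$
The scatter matrix $W_{\mathcal P}$ is the Gram matrix of the residual $(I-X_{\mathcal P})A$. Any other choice of centers increases it in the order $\preceq$. Centroids are therefore optimal in every unitarily invariant norm.

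A *flow* $F$ is a finitely supported measure on displacement vectors, with second moment matrix $V(F)=\int v^{\otimes2}\,dF$. We identify a nonnegative matrix $X$ with the flow $\sum X_{ij}\delta_{a_i-a_j}$. The matrix $X_{\mathcal P}$ is doubly stochastic, so it couples the data with itself, and
$$V(X_{\mathcal P})=2W_{\mathcal P}.$$

## 3. Approximation Thresholds

**Definition 1.** Given a unitarily invariant norm, the *$k$-clustering problem* is to minimize the cost $\|(I-X_{\mathcal P})A\|$ over $k$-partitions $\mathcal P$.

**Theorem 1.** *Each of the following can be computed in randomized polynomial time, with high probability.*

1. *For $2\le p\le\infty$, a $k$-partition whose Schatten $p$-cost is within a factor $C\sqrt{L(\min\{p,\log ek\})}$ of the optimum.*
2. *A list of $k$-partitions such that, for every $k$-partition $\mathcal T$, some $\mathcal P$ in the list satisfies*
$$\|W_{\mathcal P}\|_{(r)}\le C\,L(\log(ek/r))\,\|W_{\mathcal T}\|_{(r)}\qquad\text{for all }r\le k.$$
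*The same $\mathcal P$ costs at most $C\sqrt{L(\log ek)}$ times as much as $\mathcal T$ in every Q-norm.*
3. *For $0<\varepsilon<1$, a list of partitions into at most $(1+\varepsilon)k$ clusters for which this last factor is $C\varepsilon^{-2}$.*

**Theorem 2.** *The following lower bounds hold.*

1. *For fixed $1\le p<2$, Schatten $p$-clustering is NP-hard to approximate within any constant. For every $\delta>0$, a ratio $2^{(\log k)^{1-\delta}}$ is impossible unless NP has randomized quasi-polynomial algorithms.*
2. *For every large enough $p<\infty$, the ratio $\sqrt{L(p)}/C$ is NP-hard.*
3. *For every large enough $\rho$, it is NP-hard to approximate $\min_{\mathcal P}\|W_{\mathcal P}\|_{(r)}$ within $L(\log\rho)/C$ when $r=\lfloor k/\rho\rfloor$.*
4. *For $p=\infty$, every constant ratio is NP-hard. A ratio $o(\sqrt{L(\log k)})$ is impossible unless $\mathsf{NP}\subseteq\bigcap_{\delta>0}\mathsf{BPTIME}(2^{n^\delta})$.*

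The next lemma allows the algorithms to assume that $d=k$.

**Lemma 1.** *Let $A_k$ be the projection of $A$ on its top $k$ right singular vectors, and let $\mathcal T$ be a $k$-partition. If $\mathcal P$ costs at most $\alpha$ times as much as $\mathcal T$ on $A_k$, then it costs at most $\alpha+1$ times as much on $A$.*

*Proof.* Projecting does not increase the cost of $\mathcal T$. Since $X_{\mathcal T}A$ has rank at most $k$, Mirsky's theorem gives $\|A-A_k\|\le\|(I-X_{\mathcal T})A\|$. Apply the triangle inequality. $\square$

## 4. Geometry of Fractional Clusterings

**One metric at a time.** The following game converts inequalities in successive Mahalanobis metrics into a matrix inequality. Fix $u>0$ and start from $H=uI$. In each step the player sees $\Omega=H^{-1}$ and chooses $N,\Delta\succeq0$ with $\langle\Omega,N\rangle\le\langle\Omega,\Delta\rangle$. Then
$$\lambda=\min\Big\{1,\frac1{18\langle\Omega,\Delta\rangle}\Big\},\qquad H\leftarrow H+\lambda(2\Delta-N).$$
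The step is *short* if $\lambda<1$.

**Lemma 2.** *The matrix $H$ stays positive definite. After any number of steps, with $Z=\sum\lambda\Delta$, we have $\sum\lambda N\preceq uI+2Z$. At most $72\operatorname{tr}(Z)/u$ of the steps are short.*

**Lemma 3.** *Let $\pi_1,\dots,\pi_m$ be flows of mass one, let $M=\sum_iV(\pi_i)$, and let $u>0$. One can draw $v_i\in\operatorname{supp}\pi_i$ and discard at most $144\operatorname{tr}(M)/u$ indices so that the sum $\Xi$ of the remaining $v_i^{\otimes2}$ always satisfies $\Xi\preceq uI+4M$. Moreover $\mathbb E\,\Xi\preceq2M$.*

These lemmas round a fractional clustering in all directions at once.

**Proposition 1.** *Let $0<\varepsilon\le1/10$ and $R\subseteq[n]$. Let $x\in\mathbb R_+^{R\times[n]}$ have row sums in $[1-\varepsilon,1]$, with $x_{ij}\le y_j$ and $V(x)\preceq\Sigma$, where $\Sigma\succ0$. Suppose that $y(U)\ge\beta>0$ whenever $x_i(U)\ge1-3\varepsilon$ for some $i\in R$. Then one can compute a partition of $R$ into at most $(1/\beta+\varepsilon)\,y([n])$ clusters with scatter matrix $\preceq C\varepsilon^{-4}\Sigma$.*

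The value $\beta=1-3\varepsilon$ is always allowed. To avoid extra clusters we will need some $\beta>1$.

**Spectral penalties.** A *penalty* is a convex function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. The map $M\mapsto\operatorname{tr}\phi(M)$ is then convex and monotone on positive semidefinite matrices, and $\phi(x/c)\le\phi(x)/c$ for $c\ge1$.

**Lemma 4.** *If $0\preceq N_i\preceq M$, $w_i\ge0$ and $\sum w_iN_i\preceq M$, then $\sum w_i\operatorname{tr}\phi(N_i)\le\operatorname{tr}\phi(M)$ for every penalty $\phi$.*

The function $L$ enters through a Rosenthal inequality. Its scalar form is due to Johnson et al. (1985), and noncommutative forms with constants of order $q$ appear in Junge & Zeng (2013). We need the order $q/\log q$ and prove it directly.

**Lemma 5.** *Let $q\ge1$, and let $\xi_i\succeq0$ be finitely many independent, finitely valued random matrices. If $\|\sum\mathbb E\xi_i\|_q\le1$ and $\sum\mathbb E\operatorname{tr}\xi_i^q\le1$, then*
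$$\Big(\mathbb E\,\big\|\textstyle\sum\xi_i\big\|_q^q\Big)^{1/q}\le C\,L(q).$$

## 5. Computation

### 5.1. Reduction to independent matrices

The difficulty is to use no more than $k$ clusters. We show that this can be done while bounding the scatter by a sum of independent matrices, with constants that do not depend on the norm.

**Theorem 3.** *Let $\Phi$ be a finite set of penalties. Suppose that some $k$-partition $\mathcal T$ has $\operatorname{tr}\phi(4W_{\mathcal T})\le1$ for all $\phi\in\Phi$. Then one can sample in polynomial time a partition $\mathcal P$ that has at most $k$ clusters with probability at least $0.8$ and satisfies $W_{\mathcal P}\preceq C\sum_i\xi_i$. The $\xi_i\succeq0$ are independent, and for all $\phi\in\Phi$,*
$$\operatorname{tr}\phi\Big(\sum_i\mathbb E\xi_i\Big)\le1,\qquad\sum_i\mathbb E\operatorname{tr}\phi(\xi_i)\le1,\qquad\max_i\operatorname{tr}\phi(\xi_i)\le1.\tag{1}$$

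We prove Theorem 3 in this section. The appendix deduces Theorem 1 from it and Lemma 5.

### 5.2. A relaxation adapted to its own solution

For a flow $F$, put
$$J_\phi(F)=\operatorname{tr}\phi(V(F))+\int\phi(\|v\|^2)\,dF$$
if $\phi(\|v\|^2)\le1$ on the support of $F$, and $J_\phi(F)=\infty$ otherwise. This is convex and monotone in $F$.

The *overlap* of two rows of a stochastic matrix $X$ is $\omega(i,l)=\sum_j\min(X_{ij},X_{lj})$. It is concave in $X$, and $1-\omega$ is the total variation distance between the rows.

Let $\mathcal B$ be a family of disjoint sets $B\subseteq[n]$, called *cores*, each with an *anchor* $i_B\in B$. Let $S$ be their union. Define $K(\mathcal B)$ as the set of doubly stochastic $X$ with $J_\phi(X)\le1$ for all $\phi\in\Phi$, for which there exist $0\le X^0\le X$, $y\ge0$, $z_B\ge0$ and $Y^B\ge0$ satisfying the following.

- **(K1)** $X^0_{ij}\le y_j$, $\ z_B\le2X_{i_B}(B^c)$, and $y([n])+\sum_B(1-z_B)\le k$.
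- **(K2)** With $s_j=X^0_j([n])$, for all $j$ and $B$,
$$1-s_j\le2X_j(S),\qquad1-s_j\le2X_j(S\setminus B)+\omega(i_B,j)+2X_{i_B}(B^c).$$
- **(K3)** If $z_B>0$, then $Y^B$ is supported on $B\times B^c$, has row and column sums at most $1$, has total mass at least $|B|/2$, and satisfies $z_BY^B\le X$. For all $\phi\in\Phi$, these matrices satisfy $J_\phi(Y^B)\le1$ and $\sum_Bz_BJ_\phi(Y^B)\le1$.

Informally, $z_B$ is the probability that $B$ has no cluster of its own, $Y^B$ says where its points go in that event, and $X^0$ describes the clusters that belong to no core. The constraints are convex in $X,X^0,y,z_B$ and $z_BY^B$, because $z_BJ_\phi(Y^B)$ is a perspective function. Thus $K(\mathcal B)$ is closed and convex.

**Lemma 6.** *$X_{\mathcal T}\in K(\mathcal B)$ for every $\mathcal B$.*

Fix $\eta=10^{-5}$. The following procedure finds a fractional solution together with cores that match it.

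> **Algorithm 1.** Start from $\tilde X=I$ and repeat:
> 1. With overlaps $\tilde\omega$ computed from $\tilde X$, let $B_i=\{l:\tilde\omega(i,l)\ge2/3\}$, anchored at $i$.
> 2. Let $\mathcal B$ be a maximal disjoint family of sets $B_i$ with $\tilde X_i(B_i)\ge1-2\eta$.
> 3. Let $X$ be the projection of $\tilde X$ on $K(\mathcal B)$ in Frobenius norm.
> 4. If $\|X-\tilde X\|_2\le\eta/\sqrt n$, return $(X,\mathcal B)$. Otherwise set $\tilde X\leftarrow X$.

**Lemma 7.** *Algorithm 1 stops within $1+n^2/\eta^2$ rounds, and its output has the following properties.*

- **(A1)** *$\omega(i_B,l)\ge0.6$ for $l\in B$, and $\omega(i_B,l)\le0.7$ for $l\notin B$.*
- **(A2)** *$X_{i_B}(B^c)\le3\eta$, and hence $z_B\le6\eta$.*
- **(A3)** *If $X_i(\{l:\omega(i,l)\ge0.7\})\ge1-\eta$, then $X_i(S)\ge0.3$.*

### 5.3. Opening centers

Fix this output and its auxiliary variables. Put $\kappa=y([n])$, $\zeta=\sum_Bz_B$ and $\varepsilon_0=\eta/60$. Choose $\sigma>0$ with $\operatorname{tr}\phi(\sigma I)\le1$ for all $\phi\in\Phi$, and let $\Sigma=(V(X)+\sigma I)/2$. By convexity, $\operatorname{tr}\phi(\Sigma)\le1$.

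**Definition 2.** A family of flows $F_i$ with weights $w_i>0$ is *tame* if there is an absolute constant $C$ such that, for all $\phi\in\Phi$ and with $J=J_{\phi(\cdot/C)}$,
$$\sum_iw_iV(F_i)\preceq C\Sigma,\qquad\sum_iw_iJ(F_i)\le1,\qquad\max_iJ(F_i)\le1.$$
A single flow is given weight one.

The flow $X$ and the family $(z_B,Y^B)$ are tame by construction. Below, centers are labeled, so two of them may share a location.

**Lemma 8.** *One can compute at most $k+\zeta-\kappa/20$ centers, including the centroid $c_B$ of each core, and a probability distribution $h(l,\cdot)$ on centers for each point $l$, such that:*

- *the flow $F_h=\sum_{l,c}h(l,c)\,\delta_{a_l-c}$ is tame;*
- *$h(l,c_B)=1$ for $l\in B$, and $\sum_lh(l,c_B)\le5|B|/\varepsilon_0$.*

If there are too many centers, then many cores can send their points elsewhere.

**Lemma 9.** *Suppose that there are $k+t$ centers with $t\ge1$. One can compute a set of cores, called removable, with $\sum z_B\ge t/2$. Each has a flow $F_B$ of mass at least $0.03|B|$ on the displacements $c_B-c$, $c\ne c_B$, and the family $(z_B,F_B)$ is tame.*

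### 5.4. Closing centers

*Proof of Theorem 3.* Each point $l$ independently draws a center $c$ from $h(l,\cdot)$. Put $\xi_l=(a_l-c)^{\otimes2}$. If there are at most $k$ centers, we stop here.

Otherwise let $n_B=500|B|/\varepsilon_0$. Each removable core independently draws a *list* of destinations, as follows. Let $\rho_B$ be a median of $\|v\|^2$ under $F_B$, and let $\pi_B$ be $F_B$ conditioned on $\|v\|^2\le\rho_B$. Apply Lemma 3 to $4n_B$ copies of $\pi_B$ with $u=288\rho_B$. (If $\rho_B=0$, keep all the draws.) At least $2n_B$ entries remain, and the sum $\Xi_B$ of their $v^{\otimes2}$ satisfies
$$\Xi_B\preceq288\rho_BI+C\,V(F_B),\qquad\operatorname{rank}\Xi_B\le4n_B,\qquad\mathbb E\,\Xi_B\preceq C\,V(F_B).$$
Thus $\Xi_B$ has at most $4n_B$ nonzero eigenvalues, and the $j$th is at most $288\rho_B+C\lambda_j(V(F_B))$. The flow $F_B$ has mass at least $0.015|B|$ on $\{\|v\|^2\ge\rho_B\}$. Convexity therefore gives, for every penalty $\psi$,
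$$\operatorname{tr}\psi(\Xi_B/C')\le J_\psi(F_B).\tag{2}$$

Independently of all this, *mark* each removable core with probability $100z_B<0.01$. Put $\xi_B=\Xi_B$ if $B$ is marked, and $\xi_B=0$ otherwise. We *close* a marked core if at most $n_B$ points drew $c_B$ and at least $n_B$ entries of its list are unmarked centers. Its points then move to distinct such entries.

Given that $B$ is marked, Markov's inequality shows that these two conditions fail with probabilities at most $0.01$ and $0.02$. The number of marked cores has mean $\mu\ge50t$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $0.08$. The number of marked cores that stay open exceeds $\mu/4$ with probability at most $0.12$. So with probability at least $0.8$ we close at least $\mu/4\ge t$ cores.

The final displacement of each point is its initial displacement plus at most one list entry, and no entry is used twice. Hence
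$$W_{\mathcal P}\preceq2\sum_l\xi_l+2\sum_B\xi_B.$$
The summands are independent. By (2) and the tameness of $F_h$ and $(z_B,F_B)$, they satisfy (1) after division by an absolute constant. $\square$

## 6. Hardness

Both reductions use one gadget. Let $D_1,\dots,D_G$ be nonempty sets of nonzero vectors in $\{-1,0,1\}^U$, and let $t\le G$ and $N$ be positive integers. A *selection* picks $t$ indices $g$ and, for each of them, $N$ vectors from $D_g$ with repetitions allowed. These vectors are the rows of a matrix $E$.

**Lemma 10.** *In time polynomial in $N$, $|U|$ and $\sum|D_g|$, one can build a clustering instance with $k=\sum_g|D_g|+G-t$ whose optimum lies between $\frac34\min_E\|E\|$ and $\min_E\|E\|$. This holds for every unitarily invariant norm lying between $\|\cdot\|_\infty$ and $\|\cdot\|_1$.*

### 6.1. Below the Frobenius norm

We use Label Cover in the following form (Raz, 1998; Feige, 1998). For each $m$, a 3-SAT formula of size $\nu$ reduces in time $\nu^{O(m)}$ to a biregular bipartite graph $(\mathcal V_1,\mathcal V_2,\mathcal E)$ with a map $\pi_e$ from left labels to right labels on each edge. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\theta=2^{-\Omega(m)}$.

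We may assume that both sides have the same degree $D$. To arrange this, take $|\mathcal V_2|$ copies of $\mathcal V_1$ and $|\mathcal V_1|$ copies of $\mathcal V_2$, and repeat the graph between every left and right copy.

*Proof of Theorem 2, part 1.* For $e=(v,w)$, let $D_e$ consist of the indicator vectors of the pairs $\{(v,\alpha),(w,\pi_e(\alpha))\}$, over all left labels $\alpha$. Take $N=1$ and $t=G=|\mathcal E|$. A selection chooses a consistent pair of labels for every edge.

Split its columns by side, $E=(E_1\ E_2)$. Let $d_i(e)$ be the number of edges that choose the same vertex and label as $e$ on side $i$. The matrix $E_i^TE_i$ is diagonal, so with $\gamma=1-p/2>0$,
$$\|E_i\|_p^p=\sum_ed_i(e)^{-\gamma}.$$
In the satisfiable case we can have $d_i\equiv D$. Then $\|E\|_p\le2(|\mathcal E|D^{-\gamma})^{1/p}$.

In the other case, let each vertex independently copy the label chosen by a random incident edge. This satisfies $e$ with probability at least $d_1(e)d_2(e)/D^2$. The average of this quantity over $e$ is therefore at most $\theta$. The Jensen and Cauchy–Schwarz inequalities give
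$$\theta^{-\gamma/2}\le\mathbb E_e\big(d_1d_2/D^2\big)^{-\gamma/2}\le\max_{i=1,2}\mathbb E_e(d_i/D)^{-\gamma}.$$
Since $\|E\|_p\ge\|E_i\|_p$, the two cases differ by a factor $\frac12\theta^{-\gamma/(2p)}$. Apply Lemma 10, where $k\le\nu^{O(m)}$. Taking $m$ to be a large constant gives the first claim. Taking $m$ to be a large power of $\log\nu$ gives the second. $\square$

### 6.2. Above the Frobenius norm

We use two facts from Bhattacharya et al. (2014, Theorem 3 and Lemma 5). The first is derived there from Feige (1998).

- For each $m$, a formula of size $\nu$ reduces in time $\nu^{O(m)}$ to a regular, $m$-uniform, $m$-partite hypergraph $(\mathcal V,\mathcal E)$. It has $2^{O(m)}$ labels and colors, and a map $\pi_{e,v}$ from labels to colors for each $v\in e$. If the formula is satisfiable, some labeling makes all $m$ colors equal on every edge. Otherwise every labeling makes two colors equal on at most a $2^{-\Omega(m)}$ fraction of the edges.
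- There is a set $\mathcal Z$ of size $m^{O(m)}$ with, for each color $c$, a partition into blocks $\mathcal Z_c^1,\dots,\mathcal Z_c^m$, such that any $m$ or fewer blocks of distinct colors have a common point. It can be constructed efficiently with high probability.

For constant $m$, the second object can be found by exhaustive search. Those authors show that unsatisfiable instances have one heavily covered element. We need many such elements, and we need to turn them into large eigenvalues.

*Proof of Theorem 2, parts 2–4.* Let $m$ be large, $U=\mathcal E\times\mathcal Z$ and $t=|\mathcal V|$. For a vertex $v$ in part $j$ and a label $\alpha$, put $g=(v,\alpha)$ and
$$S_g=\bigcup_{e\ni v}\{e\}\times\mathcal Z^j_{\pi_{e,v}(\alpha)}.$$
In the satisfiable case, $t$ of these sets partition $U$.

In the other case, pick any $t$ indices $g$. Let $\lambda(e)$ count those whose vertex lies in $e$. This count has mean $m$ and is at most $2^{O(m)}$. Call $e$ *light* if every element of $\{e\}\times\mathcal Z$ is covered fewer than $m/2$ times.

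On a light edge, fewer than $m$ colors occur and each block occurs fewer than $m/2$ times, so $\lambda(e)<m^3$. If no color occurs at two different vertices of $e$, all these blocks have a common point, so $\lambda(e)<m/2$. On each remaining light edge, giving every vertex a random label among those picked makes two colors equal with probability at least $m^{-6}$. These edges therefore form a fraction at most $m^62^{-\Omega(m)}$. Consequently,
$$m\le m/2+m^92^{-\Omega(m)}+2^{O(m)}\Pr[e\text{ is not light}].$$
It follows that at least $m^{-Cm}|U|$ elements are covered at least $m/2$ times.

Let $N$ be the least power of two with $N\ge\max_g|S_g|$. Assign distinct columns of an $N\times N$ Hadamard matrix to the elements of $S_g$. The $N$ rows give sign vectors supported on $S_g$, and these form $D_g$. The sum of $v^{\otimes2}$ over the rows is $N\operatorname{diag}(\mathbf 1_{S_g})$. Regularity gives $k\le2^{O(m)}|U|$ in Lemma 10.

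In the satisfiable case, some selection has $E^TE=NI$. Otherwise, for every selection, $E^TE$ has at least $m^{-Cm}|U|$ diagonal entries of size $Nm/2$ or more. Eigenvalues majorize diagonal entries. The two cases therefore differ by a factor at least
$$\tfrac m2\,m^{-2Cm/p}\ \text{ in }\|E\|_p^2,\qquad\text{and}\qquad\tfrac m2\ \text{ in }\|E^TE\|_{(r)}\text{ when }r\le m^{-C'm}k.$$
For part 2 take $m=\lfloor L(p)\rfloor$. For part 3 take $m$ to be a small multiple of $L(\log\rho)$. For part 4 take first a constant $m$, and then $m=\lfloor\nu^\delta\rfloor$ with $\delta$ arbitrarily small. In the last case $\log k=O(m\log\nu)$, so $m=\Omega(\delta L(\log k))$. $\square$

## 7. Conclusion

Among Schatten norms, the loss that is polynomial in $k$ can be removed whenever the squared cost is convex in the displacement matrix. In that range we have found the best ratio up to an absolute constant. When convexity fails, the problem is Label Cover hard. For $p<2$ the exact ratio remains open between $2^{(\log k)^{1-\delta}}$ and $k^{1/p-1/2}$. Our constants are large, and a practical algorithm with the same guarantees would be of interest.

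## A. Proofs

**Proof of Lemma 2.** Put $\delta=\lambda\langle\Omega,\Delta\rangle\le1/18$ and $E=\lambda\Omega^{1/2}(2\Delta-N)\Omega^{1/2}$. Then $\operatorname{tr}E\ge\delta$ and $\|E\|_2\le3\delta\le1/6$. So $H$ stays positive definite, which gives the matrix inequality.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, each step increases $\log\det H$ by at least $\delta-9\delta^2\ge\delta/2$. In a short step this is $1/36$. The total increase is $\log\det(H/u)\le\operatorname{tr}(H/u-I)\le2\operatorname{tr}(Z)/u$. $\square$

**Proof of Lemma 3.** In step $i$ take $\Delta=2V(\pi_i)$. Draw $v_i$ from $\pi_i$ conditioned on $v^T\Omega v\le\langle\Omega,\Delta\rangle$, and take $N=v_i^{\otimes2}$. The event has probability at least $1/2$, so $\mathbb E\,v_i^{\otimes2}\preceq2V(\pi_i)$. Discard the short steps and apply Lemma 2 with $Z\preceq2M$. $\square$

**Proof of Proposition 1.** After a linear change of coordinates, $\Sigma=I$. Write $\kappa=y([n])$.

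*Dimension.* Let $D_1,D_2$ be the diagonal matrices of row and column sums of $x$, omitting zero columns. The matrix $Q=D_1^{-1/2}xD_2^{-1}x^TD_1^{-1/2}$ satisfies $0\preceq Q\preceq I$. Since $x_{ij}\le y_j$, its trace is at most $2\kappa$.

Let $A_R$ consist of the rows in $R$, put $\tilde A=D_1^{1/2}A_R$, and let $\bar a_j$ be the mean of the $a_i$ with weights $x_{ij}$. Then
$$\tilde A^T(I-Q)\tilde A=\sum_{i,j}x_{ij}(a_i-\bar a_j)^{\otimes2}\preceq V(x)\preceq I.$$
Let $P$ project on the eigenvectors of $Q$ with eigenvalue above $1/2$. It has rank at most $4\kappa$, and $I-P\preceq2(I-Q)$. For $v\in\ker(P\tilde A)$ we get $\|A_Rv\|^2\le2\|\tilde Av\|^2\le4\|v\|^2$.

Projecting all points orthogonally to this kernel changes the spectral norm of any residual on $R$ by at most $2$. We may thus assume that the dimension is at most $4\kappa$.

*Centers.* Put $M_l=\sum_jx_{lj}(a_l-a_j)^{\otimes2}$. Maintain numbers $f_j$, initially $1$, and call $l\in R$ *active* if $\sum_jx_{lj}f_j\ge1-2\varepsilon$. Play the game of Lemma 2 with $u=1728\varepsilon^{-2}$ while some point is active.

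In each step, open a center at the active point $i$ that minimizes $\langle\Omega,M_i\rangle$. Let
$$U=\{j:\ f_j>0,\ (a_i-a_j)^T\Omega(a_i-a_j)\le\langle\Omega,M_i\rangle/\varepsilon\}.$$
Markov's inequality gives $x_i(U)\ge1-3\varepsilon$, so $y(U)\ge\beta$. With sums over active $l$ and $j\in U$, play
$$N=\sum x_{lj}f_j\,(a_l-a_i)^{\otimes2},\qquad\Delta=2\sum x_{lj}f_j\big[(a_l-a_j)^{\otimes2}+M_l/\varepsilon\big].$$
This move is legal by the triangle inequality and the choice of $i$. Each active $l$ sends mass $\lambda\sum_{j\in U}x_{lj}f_j$ to the new center. We then multiply $f_j$ by $1-\lambda$ for $j\in U$.

For each $j$, the amounts $\lambda f_j$ sum to at most $1$ over time. Hence $Z\preceq(3/\varepsilon)I$, and at most $\varepsilon\kappa/2$ steps are short. The other steps have disjoint sets $U$, so there are at most $\kappa/\beta$ of them.

*Assignment.* At the end, every point has sent mass at least $\varepsilon$. Normalizing these masses gives flows $\pi_l$ of mass one with $\sum_lV(\pi_l)\preceq C\varepsilon^{-3}I$. Take any outcome of Lemma 3 with $u=C'\varepsilon^{-4}$. It assigns all but $\varepsilon\kappa/2$ points with the required scatter. The remaining points become singletons. $\square$

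**Proof of Lemma 4.** We follow the trace Jensen inequality of Brown & Kosaki (1990). Write $N_i=M^{1/2}K_iM^{1/2}$ with $0\preceq K_i\preceq I$ and $\sum w_iK_i\preceq I$. The matrix $N_i$ has the same eigenvalues as $K_i^{1/2}MK_i^{1/2}$. If $e$ is a unit eigenvector of the latter, then $f=K_i^{1/2}e$ has norm at most $1$. Jensen's inequality and $\phi(0)=0$ give $\phi(f^TMf)\le f^T\phi(M)f$. Summing over an eigenbasis gives $\operatorname{tr}\phi(N_i)\le\operatorname{tr}(K_i\phi(M))$. Now sum with weights $w_i$. $\square$

**Proof of Lemma 5.** The case $q=1$ is immediate, so let $m=q-1>0$.

Replace each $\xi_i$ by the sum of a Poisson(1) number of independent copies, and let $\Gamma$ be the total. Keeping only first copies and applying Jensen's inequality over the Poisson variables gives
$$s^q:=\mathbb E\operatorname{tr}\Gamma^q\ge(1-1/e)^q\,\mathbb E\big\|\textstyle\sum\xi_i\big\|_q^q.$$
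It therefore suffices to bound $s$. Let $\nu$ be the sum of the laws of the $\xi_i$. The Mecke formula for Poisson processes and Hölder's inequality give, respectively,
$$s^q=\int\mathbb E\operatorname{tr}\big[\xi(\Gamma+\xi)^m\big]\,d\nu(\xi),\qquad\int\mathbb E\operatorname{tr}[\xi\Gamma^m]\,d\nu(\xi)\le s^m.\tag{3}$$

Suppose that $m\le1$. Ando (1988) proved that $\|(\Gamma+\xi)^m-\Gamma^m\|\le\|\xi^m\|$ in every unitarily invariant norm. With Hölder's inequality this gives $\operatorname{tr}\xi(\Gamma+\xi)^m\le\operatorname{tr}\xi\Gamma^m+\operatorname{tr}\xi^q$. By (3), $s^q\le s^m+1$, so $s\le2$.

Suppose that $m>1$. We claim that for fixed $\Gamma,\xi\succeq0$,
$$\big(\operatorname{tr}\xi(\Gamma+\xi)^m\big)^{1/m}\le(\operatorname{tr}\xi\Gamma^m)^{1/m}+2(\operatorname{tr}\xi^q)^{1/m}.\tag{4}$$
By continuity, assume $\Gamma\succ0$ and $\xi\ne0$. Put $T=\Gamma+t\xi$ and $g(t)=\operatorname{tr}\xi T^m$. In an eigenbasis of $T$, reading the quotient as a derivative when $\lambda_a=\lambda_b$,
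$$g'(t)=\sum_{a,b}\xi_{ab}^2\,\frac{\lambda_a^m-\lambda_b^m}{\lambda_a-\lambda_b}\le2m\operatorname{tr}\xi^2T^{m-1}\le2m\,g(t)^{1-1/m}(\operatorname{tr}\xi^q)^{1/m}.$$
For the last step, expand $\xi$ and $T$ in their own eigenbases. Each trace becomes a sum over pairs of eigenvalues $(x,\lambda)$ with the same nonnegative weights. Scalar Hölder then applies to $x^2\lambda^{m-1}=(x\lambda^m)^{1-1/m}(x^q)^{1/m}$. Integrating $(g^{1/m})'$ over $[0,1]$ proves (4).

By (3), (4) and Minkowski's inequality, $s^q\le(s+2)^m$. Hence $s\le(1+2/s)^m$, so $s\log s\le2m$ and $s\le CL(q)$. $\square$

**Proof of Lemma 6.** Let $X=X_{\mathcal T}$. If some clusters have a strict majority of their points in $B$, let $B$ *own* one of them, choosing the cluster of $i_B$ if it qualifies, and put $z_B=0$. Otherwise put $z_B=1$ and let $Y^B$ be the restriction of $X$ to $B\times B^c$. Let $X^0$ be the restriction of $X$ to the unowned clusters, and let $y_j=X^0_{jj}$.

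Then $y([n])$ counts the unowned clusters and $\sum_B(1-z_B)$ counts the owned ones. If $z_B=1$, then $X_i(B^c)\ge1/2$ for all $i\in B$. This gives (K1) and the linear conditions in (K3).

In (K2), the left sides vanish unless the cluster of $j$ is owned by some $B'$. In that case $X_j(B')>1/2$, which settles the first inequality, and also the second when $B'\ne B$. When $B'=B$, either $j$ and $i_B$ share a cluster, so that $\omega(i_B,j)=1$, or the cluster of $i_B$ does not qualify, so that $2X_{i_B}(B^c)\ge1$.

Finally, two points in the same cluster satisfy $(a_i-a_j)^{\otimes2}\preceq2W_{\mathcal T}=V(X)$. Lemma 4 gives $J_\phi(X)\le2\operatorname{tr}\phi(2W_{\mathcal T})\le1$. Since $\sum z_BY^B\le X$, it also gives $\sum z_BJ_\phi(Y^B)\le J_\phi(X)$. $\square$

**Proof of Lemma 7.** By Lemma 6 and the projection inequality, each round that does not stop decreases $\|\tilde X-X_{\mathcal T}\|_2^2$ by at least $\eta^2/n$. This quantity is initially at most $n$.

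At the end, corresponding rows of $X$ and $\tilde X$ are within $\eta$ in $\ell_1$, and overlaps differ by at most $\eta$. This gives (A1) and (A2).

A point $i$ as in (A3) has $\tilde X_i(B_i)\ge1-2\eta$. By maximality, $B_i$ meets a core $B$. The rows $\tilde X_i$ and $\tilde X_{i_B}$ are then within $2/3$ in total variation. Hence $X_i(B)\ge1/3-3\eta\ge0.3$. $\square$

**Rules for tame flows.** The next two proofs use the following rules. The signs of displacements play no role.

- **(R1)** If $F$ is tame, $F_i\le F$ and $\sum w_iF_i\le F$, then $(w_i,F_i)$ is tame. This follows from Lemma 4.
- **(R2)** A sum $F$ of unit atoms with $V(F)\preceq C\Sigma$ is tame, also by Lemma 4.
- **(R3)** Tameness survives decreasing the flows, multiplying them by an absolute constant, and adding two tame flows. This follows from convexity and $\phi(x/c)\le\phi(x)/c$.
- **(R4)** Let each $F_i$ be the flow of total displacements of weighted paths with $m\le4$ legs. If, for each $j$, the flows of $j$th legs form a tame family with weights $w_i$, then $(w_i,F_i)$ is tame. This follows from $(\sum_jv_j)^{\otimes2}\preceq m\sum_jv_j^{\otimes2}$ and convexity.

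**Proof of Lemma 8.** Let $G=(X+X^2)/2$ and $R=\{i\notin S:G_i(S)\le\varepsilon_0/4\}$. We treat three kinds of points.

*Points in cores.* Assign each $l\in B$ to $c_B$, and put $M_l=\sum_jX_{lj}(a_l-a_j)^{\otimes2}$. By (A1), two points $l,l'\in B$ have overlap at least $0.2$. Passing through their common neighbors gives $0.2\,(a_l-a_{l'})^{\otimes2}\preceq2(M_l+M_{l'})$. Averaging over pairs bounds the scatter of $B$ by $10\sum_{l\in B}M_l$. The cores therefore have total scatter $\preceq10V(X)$.

*Points in $R$.* Let $x$ consist of the rows in $R$ of $(X^0+(X^0)^2)/2$. Then $x_{ij}\le y_j$ and $V(x)\preceq V(G)\preceq5\Sigma$. By (K2),
$$1-x_i([n])\le(1-s_i)+\sum_jX^0_{ij}(1-s_j)\le4G_i(S)\le\varepsilon_0.$$

We claim that Proposition 1 applies with $\beta=1.1$. Suppose instead that $x_i(U)\ge1-3\varepsilon_0$ and $y(U)<1.1$. Both $X_i^0(U)$ and $((X^0)^2)_i(U)$ are then at least $1-6\varepsilon_0$. By Markov's inequality, the set $O=\{l:X_l^0(U)\ge0.9\}$ has $X_i(O)\ge1-60\varepsilon_0=1-\eta$. For $l\in O$,
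$$\omega(i,l)\ge X_i^0(U)+X_l^0(U)-y(U)\ge0.7.$$
Now (A3) gives $X_i(S)\ge0.3$, contradicting $i\in R$.

We thus split $R$ into at most $0.95\kappa$ clusters with scatter $\preceq C\Sigma$, and assign their points to their centroids. By (K1), the total number of centers is at most $|\mathcal B|+0.95\kappa\le k+\zeta-\kappa/20$. By (R2), the flow $F^\circ$ of the assignments made so far is tame.

*Other points.* For $l\notin S\cup R$, put $h(l,c_B)=G_l(B)/G_l(S)\le4G_l(B)/\varepsilon_0$. The load bound follows because $G$ is doubly stochastic. Up to a constant factor, the flow of these assignments is dominated by that of paths taking one or two steps of $X$ and then one step of $F^\circ$. Double stochasticity bounds the flow of each leg by $X$ or $F^\circ$. Rules (R3) and (R4) show that $F_h$ is tame. $\square$

**Proof of Lemma 9.** Lemma 8 gives $\zeta\ge t$ and $\kappa\le20\zeta$. Call $B$ removable if $z_B>0$ and $\sum_ly_l\,h(l,c_B)\le0.1$. At most $10\kappa\le200\zeta$ cores violate the second condition. By (A2), their $z_B$ sum to at most $1200\eta\zeta\le\zeta/2$.

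For a removable $B$ and $j\notin B$, put $e_j=\sum_lX_{jl}(1-h(l,c_B))$. Then $e_j\ge X_j(S\setminus B)$. Since $X^0\le X$ and $X^0_{jl}\le y_l$, we also have $e_j\ge s_j-0.1$. By (K2), (A1) and (A2),
$$3e_j\ge2X_j(S\setminus B)+s_j-0.1\ge1-0.7-6\eta-0.1\ge0.18.$$
Give each path $c_B\to a_i\to a_j\to a_l\to c$ with $c\ne c_B$ the weight $Y^B_{ij}X_{jl}h(l,c)$. The resulting flow $F_B$ has mass at least $0.06\cdot|B|/2$.

It remains to check the four legs in (R4), with weights $z_B$. The first is bounded by the part of $F_h$ coming from $B$, so (R1) applies. The second is bounded by $Y^B$.

For the last two, let $\alpha_j^B$ be the column sums of $Y^B$. By (K3) and the disjointness of the cores, $\alpha_j^B\le1$ and $\sum_Bz_B\alpha_j^B\le1$. The same two bounds hold for $\gamma_l^B=\sum_j\alpha_j^BX_{jl}$. The third and fourth legs have weights at most $\alpha_j^BX_{jl}$ and $\gamma_l^Bh(l,c)$. Rule (R1), applied to $X$ and $F_h$, shows that they are tame. $\square$

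**Proof of Theorem 1.** By Lemma 1, assume $d=k$. Fix a $k$-partition $\mathcal T$, optimal in part 1, and write $W=W_{\mathcal T}$. If $W=0$, grouping identical points suffices. Otherwise every Schatten norm of $W$ is within a factor $2n$ of some $\|a_i-a_j\|^2$. It can therefore be guessed up to a factor $2$ among polynomially many values.

For each guess we run the algorithm repeatedly and keep the outputs with the allowed number of clusters. We abandon a guess if Algorithm 1 meets an empty set or exceeds its bound on rounds. It suffices to prove a constant success probability for the correct guess.

*Part 1.* Replacing $p$ by $\min\{p,2\log ek\}$ changes the norm by a bounded factor. Put $q=p/2$, guess $b\in[4\|W\|_q,8\|W\|_q]$, and apply Theorem 3 with $\phi(x)=(x/b)^q$. By Lemma 5 and Markov's inequality, $\|W_{\mathcal P}\|_q\le CL(q)\,b$ with probability at least $0.9$. The cost of $\mathcal P$ is $\|W_{\mathcal P}\|_q^{1/2}$.

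*Part 2.* For each power of two $r\le k$, let $b_r$ be $4\|W\|_{(r)}$ rounded up to a power of two. Since $b_{2r}/b_r\in\{1,2\}$, there are at most $k$ such sequences for each $b_1$. Apply Theorem 3 with the penalties
$$\phi_r(x)=(x-b_r/r)_+/b_r.$$
Its hypothesis holds because at most $r$ eigenvalues of $4W$ exceed $b_r/r$.

Fix $r$, rescale so that $b_r=r$, and put $q=\log(ek/r)$. By (1), $\bar\xi=\sum\mathbb E\xi_i$ satisfies $\|\bar\xi\|_{(r)}\le2r$. Let $P$ project on its top $r$ eigenvectors and let $P'=I-P$, so that $P'\bar\xi P'\preceq2I$. Split each $\xi_i$ spectrally as $\xi_i'+\xi_i''$, where $\xi_i'=\min(\xi_i,1)$. Since $\xi_i'\preceq2P\xi_i'P+2P'\xi_i'P'$,
$$\big\|\textstyle\sum\xi_i\big\|_{(r)}\le\sum_i\theta_i+2\|\Gamma\|_{(r)},\qquad\theta_i=\operatorname{tr}\xi_i''+2\operatorname{tr}P\xi_i',\qquad\Gamma=\sum_iP'\xi_i'P'.$$

By (1), the independent variables $\theta_i$ lie in $[0,3r]$ and have total mean at most $5r$. The Chernoff bound gives $\Pr[\sum\theta_i\ge3r\tau]\le(5/\tau)^\tau$. For $\tau=CL(q)$ this is at most $e^{-q}/100$.

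The summands of $\Gamma$ are $\preceq I$, and $\mathbb E\Gamma\preceq2I$. Lemma 5 therefore applies after division by $2k^{1/q}$. We also have $\|\Gamma\|_{(r)}\le r^{1-1/q}\|\Gamma\|_q$ and $(k/r)^{1/q}\le e$. Markov's inequality for the $q$th moment gives $\|\Gamma\|_{(r)}\le CL(q)\,r$, except with probability $e^{-q}/100$.

Since $e^{-q}=r/(ek)$, these failure probabilities sum to less than $0.1$ over all powers of two $r\le k$. Other values of $r$ lose only a constant factor. Ky Fan's dominance theorem, followed by Lemma 1, gives the statement for Q-norms.

*Part 3.* With the same penalties, find any $X\in K(\emptyset)$. Here (K2) forces $X^0=X$, so $X_{ij}\le y_j$ and $y([n])\le k$. Apply Proposition 1 with $x=X$ and $\beta=1-3\varepsilon$, for $\varepsilon\le1/10$. It gives at most $(1+6\varepsilon)k$ clusters with $W_{\mathcal P}\preceq C\varepsilon^{-4}\Sigma$, where $\Sigma$ is as in §5.3. Since $\operatorname{tr}\phi_r(\Sigma)\le1$, we have $\|\Sigma\|_{(r)}\le2b_r$ for every power of two $r\le k$. Conclude by dominance and by rescaling $\varepsilon$. $\square$
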